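# Exact convergence region, sharp rates and optimal tuning of the proportional-integral-derivative accelerated optimizer on smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimizer built from a feedback controller is useful only if one knows which gains make it converge, and how fast. For the Proportional-Integral-Derivative Accelerated Optimizer (PIDAO), exponential convergence has been established on a conservative set of gains, with an unspecified exponent. Here we study the continuous-time PIDAO with positive gains on $\mu$-strongly convex objectives with $L$-Lipschitz gradient. We prove that it converges on the whole class if and only if $k_i<k_p(a+\mu k_d)$. On twice-differentiable objectives, its worst asymptotic exponent then equals its worst exponent $\eta_q$ on quadratics. Every exponent below $\frac23\eta_q$ holds with a constant independent of the objective and the dimension. This two-thirds law extends to all linear gradient-feedback flows of order at most three with $\eta_q>0$, and no larger factor is valid for all condition numbers. For fixed $k_p$, the largest value of $\eta_q$ is $\sqrt{\mu k_p/(4-\mu/L)}$ and is attained by a unique explicit tuning. When $L/\mu\ge 3/2$, this is also the best exponent with an objective-independent constant. Two discretizations of PIDAO inherit linear convergence for sufficiently small steps.

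---

Many gradient-based optimizers can be modeled by differential equations. The heavy-ball method [1], Nesterov's method [2,3] and methods with Hessian-driven damping [4] all correspond to a linear system in feedback with the gradient of the objective. This structure makes control theory available for their analysis [5] and design. Chen et al. [6] drove a heavy ball with a proportional-integral-derivative (PID) controller and obtained the optimizer PIDAO,

$$
\ddot X+a\dot X+k_p\nabla f(X)+k_i\int_0^t\nabla f(X(s))\,\mathrm ds+k_d\frac{\mathrm d}{\mathrm dt}\nabla f(X)=0. \tag{1}
$$

Their main result [6, Theorem 1] concerns twice-differentiable, smooth, $\mu$-strongly convex objectives. If

$$
k_p>ak_d,\qquad \mu k_d^2+ak_d>k_p+\frac{k_i}{a}, \tag{2}
$$

then $\|X(t)-X^\star\|+\|\int_0^t\nabla f(X(s))\,\mathrm ds\|=O(e^{-\eta t})$ for some $\eta>0$. They note that (2) is conservative and leave the optimal rate open. A second condition, $k_p>ak_d+k_i/a$, gives $\nabla f(X(t))\to0$ without a rate [6, Theorem 3], and has since been recovered by backstepping [7]. Gain regions have also been obtained for a different, discrete PID-damped method [8]. Exact regions are known for PID regulation of uncertain plants [9], where the nonlinearity lies in the plant rather than in the signal fed to the controller.

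Absolute stability theory suggests that more is true. Barabanov [10] proved Kalman's conjecture for third-order systems with one scalar slope-restricted nonlinearity: stability for every linear feedback in the slope interval implies global stability. First-order multipliers suffice in this case, whereas the conjecture fails in order four [11]. Zames–Falb multipliers [12] also apply to gradients in $\mathbb R^n$ [13], and their exponentially weighted versions certify rates for given parameters [14,15].

Rates, however, do not simply carry over from linear to nonlinear feedback [16]. For the heavy-ball flow with friction $a$, Aujol, Dossal and Rondepierre [17] obtained bounds governed by $a/3$, compared with $a/2$ on underdamped quadratics; see also [15]. Pasechnyuk-Vilensky and Takáč [18] recently determined the worst exponent of that flow over all smoothness bounds. Their lower bound uses mixtures of spirals, as does the work of Pokutta and Stellato on Nesterov's method [19]. These exact results do not include integral action, which raises the order of the flow to three. We therefore ask: how much of the behavior of PIDAO on quadratics survives on general strongly convex objectives?

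In this paper, we show that the entire stability region survives, together with at least two thirds of the decay exponent, for every choice of positive gains. We construct PIDAO trajectories showing that this fraction is best possible as the condition number grows. We then optimize the gains in closed form for fixed $k_p$.

We note that the stability region alone could be reached by combining the ideas of [10] and [13]. The main new ingredient is an estimate that converts a third-order stability certificate into a rate certificate and loses only one third of the exponent. To our knowledge, the resulting law for third-order flows and the optimal tuning of PIDAO are new.

## Results

Throughout, $0<\mu<L<\infty$, $\kappa=L/\mu$, and the gains $(k_p,k_i,k_d,a)$ are positive. We write $\mathcal S^1_{\mu,L}(\mathbb R^n)$ for the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\mathcal S^2_{\mu,L}(\mathbb R^n)$ for the twice-differentiable ones among them. The minimizer of $f$ is $X^\star$, and $\|\cdot\|$ is the Euclidean norm. Formal statements appear in Methods, and proofs in the Supplementary Information (SI).

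### Problem setup: two convergence exponents of PIDAO

As in [6], we write (1) as the first-order system

$$
\dot X=Y-k_d\nabla f(X),\qquad \dot Y=-aY-(k_p-ak_d)\nabla f(X)-k_iZ,\qquad \dot Z=\nabla f(X). \tag{3}
$$

Its right-hand side is globally Lipschitz for $f\in\mathcal S^1_{\mu,L}$. The error state is $\xi=(X-X^\star,Y,Z)$. A solution *starts from rest* if $Y(0)=k_d\nabla f(X(0))$ and $Z(0)=0$. This is the initialization of [6], and it gives $Z(t)=\int_0^t\nabla f(X(s))\,\mathrm ds$.

System (3) is an instance of the *linear gradient-feedback flow*

$$
\dot\xi=A\xi+B\,\nabla f(X),\qquad X-X^\star=C\xi. \tag{4}
$$

Here $\xi\in(\mathbb R^n)^d$, the real matrices $A,B,C$ have sizes $d\times d$, $d\times1$, $1\times d$ and act blockwise, and $d$ is the *order*. On a quadratic of curvature $\lambda$, the characteristic polynomial is $P_\lambda(s)=\det(sI-A-\lambda BC)$, which is affine in $\lambda$. For PIDAO,

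$$
P_\lambda=D+\lambda N,\qquad D(s)=s^2(s+a),\qquad N(s)=k_ds^2+k_ps+k_i. \tag{5}
$$

The *quadratic exponent* is

$$
\eta_q=\min_{\mu\le\lambda\le L}\eta(\lambda),\qquad \eta(\lambda)=-\max\{\operatorname{Re}s:P_\lambda(s)=0\}.
$$

The *uniform exponent* $\eta_u$ is the supremum of the real numbers $\eta$ for which there is a constant $M$ such that

$$
\|\xi(t)\|\le Me^{-\eta t}\|\xi(0)\|\qquad(t\ge0) \tag{6}
$$

for every $n$, every $f\in\mathcal S^1_{\mu,L}(\mathbb R^n)$ and every initial state. The constant may depend on the gains, $\mu$, $L$ and $\eta$. Since quadratics belong to the class, $\eta_u\le\eta_q$.

### Global convergence on the exact gain region

Theorem 1 in Methods shows that PIDAO converges on the whole class exactly when

$$
k_i<k_p(a+\mu k_d). \tag{7}
$$

Both earlier conditions require $k_p>ak_d$, which turns out to be unnecessary. Moreover, (2) implies $k_i<a\mu k_d^2<\mu k_pk_d$, so it misses the entire contribution $ak_p$ in (7).

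The gap matters for gains used in practice. The illustration in [6, Fig. 2a] has $\mu=0.1$ and $(k_p,k_i,k_d,a)=(1000/9,\,60,\,2.5,\,100/9)$. These gains violate (2), while (7) allows every $k_i$ up to about $1262$.

Theorem 1 also identifies the exponent left unspecified in [6]. On $\mathcal S^2_{\mu,L}$, the estimate $O(e^{-\eta t})$ holds for every $\eta<\eta_q$ and fails in general for $\eta>\eta_q$.

### Nonlinearity costs at most one third of the rate

An asymptotic exponent does not bound the time needed to reach a given accuracy, because the hidden constant depends on the objective. For the uniform estimate (6), we prove that under (7)

$$
\tfrac23\,\eta_q\le\eta_u\le\eta_q. \tag{8}
$$

The roots of a one-parameter family of cubics thus determine the worst-case rate within a factor $3/2$. Proposition 1 gives (8) for every flow (4) of order at most three with $\eta_q>0$. This includes Hessian-damped heavy-ball flows and the Enhanced PIDAO of [6].

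The loss is real. For every $r>(2\sqrt\kappa+2)/(3\sqrt\kappa+1)$, Theorem 2 provides gains satisfying (7) with $\eta_u\le r\eta_q$. The threshold tends to $2/3$ as $\kappa\to\infty$.

### Optimal tuning of PIDAO

Rescaling time multiplies $(a,k_d,k_p,k_i)$ by $(\tau,\tau,\tau^2,\tau^3)$ and every exponent by $\tau$. One gain must therefore be fixed before optimizing, and we fix the coefficient $k_p$ of the gradient. Theorem 3 shows that the largest quadratic exponent, and the unique gains attaining it, are

$$
\eta^\star=\sqrt{\frac{\mu k_p}{4-1/\kappa}},\qquad a=\eta^\star,\qquad k_d=\frac{2\eta^\star}{\mu},\qquad k_i=\Big(2-\frac1\kappa\Big)\frac{(\eta^\star)^3}{\mu}. \tag{9}
$$

For $\kappa\ge3/2$, this tuning loses nothing in (8), so it is also optimal for the uniform exponent.

Formula (9) quantifies the price of integral action. With $k_i=0$, $a=\sqrt{\mu k_p}$ and $k_d=\sqrt{k_p/\mu}$, system (3) gives $\dot Y=-aY$ and $\dot X=Y-k_d\nabla f(X)$. Then $X$ converges with every exponent below $\sqrt{\mu k_p}$. A positive integral gain therefore costs a factor of at least $\sqrt{4-1/\kappa}$ at fixed $k_p$.

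### Linear convergence of the discrete algorithms

The algorithms PIDAO (SI) and PIDAO (ST) were introduced in [6] without a convergence proof. Because (6) is uniform, it passes to both schemes under (7) when the step is small enough (Corollary 1). The step threshold does not depend on the dimension or on the particular objective.

## Discussion

We have characterized the positive gains for which PIDAO minimizes every smooth strongly convex function, and we have related its rate to that on quadratics. Table 1 compares the conclusions with earlier ones.

**Table 1 | Guarantees for PIDAO on smooth strongly convex objectives**

| Result | Gains | Guarantee |
|---|---|---|
| [6, Theorem 1] | Condition (2), sufficient | Some positive exponent |
| [6, Theorem 3], [7] | $k_p>ak_d+k_i/a$, sufficient | Convergence |
| Theorem 1 | Condition (7), necessary and sufficient | Asymptotic exponent $\eta_q$ on $\mathcal S^2_{\mu,L}$; $\eta_u\ge\frac23\eta_q$ |
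| Theorem 2 | A family within (7) | The factor $2/3$ is sharp as $\kappa\to\infty$ |
| Theorem 3 | Tuning (9), optimal for fixed $k_p$ | $\eta_q=\eta^\star$; also $\eta_u=\eta^\star$ if $\kappa\ge3/2$ |

The fraction $2/3$ was known for the heavy-ball flow [15,17,18]. Our results show that derivative and integral feedback can never make it worse. The restriction on the order is natural, since in order four even stability fails to transfer from linear to nonlinear feedback [11].

Several questions remain. For general gains we locate $\eta_u$ only within the interval (8). For $\kappa<3/2$, we know the best uniform exponent only within the same factor. The examples of Theorem 2 have growing dimension, and a better factor may hold in each fixed dimension. Finally, Corollary 1 concerns small steps and does not assert an accelerated iteration complexity.

## Methods

### Global convergence for strongly convex optimization

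**Theorem 1.** *For positive gains, the following are equivalent:*

- *(a) $k_i<k_p(a+\mu k_d)$;*
- *(b) for every $n$ and $f\in\mathcal S^2_{\mu,L}(\mathbb R^n)$, every solution of (3) starting from rest satisfies $X(t)\to X^\star$;*
- *(c) $\eta_u>0$.*

*If they hold, then $\eta_q\ge\inf_{\lambda\ge\mu}\eta(\lambda)>0$, and the following assertions are true.*

1. *For every $\eta<\frac23\eta_q$, estimate (6) holds with a constant independent of $n$, of $f\in\mathcal S^1_{\mu,L}(\mathbb R^n)$ and of the initial state.*
2. *For every $f\in\mathcal S^2_{\mu,L}(\mathbb R^n)$ and $\eta<\eta_q$, every solution satisfies $\|X(t)-X^\star\|+\|Z(t)\|=O(e^{-\eta t})$. For every $\eta>\eta_q$, this fails for a solution starting from rest on a one-dimensional quadratic in the class.*

Assertion 1 is a case of a more general statement.

**Proposition 1.** *Every flow (4) of order $d\le3$ with $\eta_q>0$ satisfies $\frac23\eta_q\le\eta_u\le\eta_q$.*

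Both results are proved in SI Section A. Two comments are in order. (i) As in [6], the exponent can be chosen independently of $L$, although the constant $M$ may depend on $L$. (ii) Assertion 2 combines global convergence with linearization, a device also used in [20].

### Sharpness of the two-thirds law

**Theorem 2.** *Let $\frac{2\sqrt\kappa+2}{3\sqrt\kappa+1}<r<1$. There are positive gains satisfying (7), a dimension $n$, a function $f\in\mathcal S^1_{\mu,L}(\mathbb R^n)$ and a solution of (3) starting from rest such that*

$$
e^{r\eta_qt}\|X(t)-X^\star\|\to\infty\qquad(t\to\infty).
$$

*For these gains, no constant $M$ gives $\|X(t)-X^\star\|\le Me^{-r\eta_qt}\|X(0)-X^\star\|$ for all $C^\infty$ functions in $\mathcal S^1_{\mu,L}(\mathbb R^n)$ and all solutions starting from rest. Consequently, the infimum of $\eta_u/\eta_q$ over all $\mu<L$ and all positive gains satisfying (7) equals $2/3$.*

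The construction is in SI Section B.

### Optimal hyperparameters

**Theorem 3.** *Fix $k_p>0$. For all positive $a,k_i,k_d$, we have $\eta_u\le\eta_q\le\eta^\star$. The equality $\eta_q=\eta^\star$ holds if and only if the gains are given by (9). If $\kappa\ge3/2$, these gains also give $\eta_u=\eta^\star$.*

The proof is in SI Section C.

### Discrete-time algorithms of PIDAO

With step $h$ and $g_k=\nabla f(x_k)$, the two schemes of [6] are

$$
\text{(SI)}\ \begin{cases}z_{k+1}=z_k+hg_k,\\ (1+ha)y_{k+1}=y_k-h(k_p-ak_d)g_k-hk_iz_{k+1},\\ x_{k+1}=x_k+hy_{k+1}-hk_dg_k,\end{cases}
$$

$$
\text{(ST)}\ \begin{cases}x_{k+1}=x_k+hy_k-hk_dg_k,\\ z_{k+1}=z_k+\frac h2(g_k+g_{k+1}),\\ (1+ha)y_{k+1}=y_k-h(k_p-ak_d)g_{k+1}-hk_iz_{k+1}.\end{cases}
$$

**Corollary 1.** *Assume (7) and let $0<\eta<\eta_u$. There are $h_0,M'>0$, depending only on the gains, $\mu$, $L$ and $\eta$, with the following property. For $0<h\le h_0$ and $f\in\mathcal S^1_{\mu,L}(\mathbb R^n)$, the iterates $\xi_k=(x_k-X^\star,y_k,z_k)$ of either scheme satisfy $\|\xi_k\|\le M'e^{-\eta kh}\|\xi_0\|$.*

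The proof is in SI Section D.

## Supplementary Information

### A. Proofs of Proposition 1 and Theorem 1

#### A.1 A rate certificate

Put $K=L-\mu$ and $A_\lambda=A+\lambda BC$. For a point $X$, define

$$
x=X-X^\star,\qquad u=\nabla f(X)-\mu x,\qquad v=Lx-\nabla f(X),
$$

so that $u+v=Kx$. Lemmas 1 and 2 are the first-order case of the exponentially weighted Zames–Falb argument [12–15]. We prove them in the form needed here.

**Lemma 1.** *Let $\rho>0$ and $\gamma\ge\beta\ge2\rho$. Let $\mathcal H$ be the causal operator with transfer function $(s+\beta)/(s+\gamma)$, namely*

$$
(\mathcal Hv)(t)=v(t)-\int_0^t\pi_0(\tau)v(t-\tau)\,\mathrm d\tau,\qquad \pi_0(\tau)=(\gamma-\beta)e^{-\gamma\tau}.
$$

*For $f\in\mathcal S^1_{\mu,L}(\mathbb R^n)$, every continuous curve $X(t)$ and every $T>0$,*

$$
\int_0^Te^{2\rho t}\langle u,\mathcal Hv\rangle\,\mathrm dt\ge0,\qquad \int_0^Te^{2\rho t}\langle v,\mathcal Hu\rangle\,\mathrm dt\ge0.
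$$

*Proof.* The function $\phi(x)=f(X^\star+x)-f(X^\star)-\frac\mu2\|x\|^2$ is convex and has the $K$-Lipschitz gradient $u$. By [21, Theorem 2.1.5], any two points satisfy

$$
\phi(x')\ge\phi(x)+\langle u,x'-x\rangle+\frac1{2K}\|u'-u\|^2 .
$$

With $\Phi=K\phi(x)-\frac12\|u\|^2$, this becomes

$$
\Phi'\ge\Phi+\langle u,v'-v\rangle. \tag{10}
$$

Taking either point to be $X^\star$ gives $0\le\Phi\le\langle u,v\rangle$. Also $\int_0^\infty\pi_0\le\int_0^\infty \pi_0(\tau)e^{2\rho\tau}\mathrm d\tau\le1$, because $\beta\ge2\rho$. Hence

$$
\begin{aligned}
\langle u,\mathcal Hv\rangle(t)&=\Big(1-\int_0^t\pi_0\Big)\langle u(t),v(t)\rangle+\int_0^t\pi_0(\tau)\langle u(t),v(t)-v(t-\tau)\rangle\,\mathrm d\tau\\
&\ge\Phi(t)-\int_0^t\pi_0(\tau)\Phi(t-\tau)\,\mathrm d\tau .
\end{aligned}
$$

Multiply by $e^{2\rho t}$ and integrate over $[0,T]$. By Fubini's theorem and $\Phi\ge0$, the subtracted term contributes at most $\int_0^Te^{2\rho t}\Phi\,\mathrm dt$. This proves the first inequality.

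For the second, put $\Psi=\langle u,v\rangle-\Phi$. Then $0\le\Psi\le\langle u,v\rangle$. Exchanging the two points in (10) gives $\Psi'\ge\Psi+\langle v,u'-u\rangle$, so the same argument applies. ∎

**Lemma 2.** *Consider a flow (4). Let $0<\rho<\eta_q$ and $\beta,\gamma\ge2\rho$. Suppose that*

$$
G(s)=\frac{s+\beta}{s+\gamma}\,\frac{P_L(s)}{P_\mu(s)}
$$

*has positive real part on the line $\operatorname{Re}s=-\rho$. Then (6) holds with $\eta=\rho$.*

*Proof.* Neither $G$ nor $1/G$ has a pole in $\operatorname{Re}s\ge-\rho$, and both tend to $1$ at infinity. Their real parts are therefore at least some $\epsilon>0$ on the line. Write $\|w\|_T^2=\int_0^Te^{2\rho t}\|w\|^2\mathrm dt$.

Suppose first that $\gamma\ge\beta$. We have $\dot\xi=A_\mu\xi+Bu$ and $v=KC\xi-u$. By the matrix determinant lemma, the transfer function from $u$ to $v$ is

$$
KC(sI-A_\mu)^{-1}B-1=-P_L(s)/P_\mu(s).
$$

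Thus $\mathcal Hv=-\mathcal Gu+e$, where $\mathcal G$ is the causal operator with transfer function $G$, and $e$ is the image under $\mathcal H$ of $t\mapsto KCe^{A_\mu t}\xi(0)$. Since $\rho<\min\{\eta_q,\gamma\}$, we have $\|e\|_T\le M_1\|\xi(0)\|$, with $M_1$ independent of $T$, $f$ and $n$.

Causality and Plancherel's theorem, applied to $e^{\rho t}u(t)\mathbf 1_{[0,T]}(t)$, give

$$
\int_0^Te^{2\rho t}\langle u,\mathcal Gu\rangle\,\mathrm dt\ge\epsilon\|u\|_T^2 .
$$

Lemma 1 now yields $0\le-\epsilon\|u\|_T^2+\|u\|_T\|e\|_T$, so $\|u\|_T\le M_1\|\xi(0)\|/\epsilon$. By variation of constants and the Cauchy–Schwarz inequality,

$$
e^{\rho t}\|\xi(t)\|\le\|e^{(A_\mu+\rho I)t}\|\,\|\xi(0)\|+\Big(\int_0^\infty\|e^{(A_\mu+\rho I)\tau}B\|^2\mathrm d\tau\Big)^{1/2}\|u\|_t .
$$

All eigenvalues of $A_\mu+\rho I$ have negative real part, so (6) follows.

If $\gamma<\beta$, use $\dot\xi=A_L\xi-Bv$ and $u=KC\xi-v$ instead. The transfer function from $v$ to $u$ is $-P_\mu/P_L$. Repeat the argument with the multiplier $(s+\gamma)/(s+\beta)$, the function $1/G$ and the second inequality of Lemma 1. ∎

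#### A.2 Multipliers for a stable segment of cubics

A polynomial is *Hurwitz* if all its roots have negative real part. The next lemma is a form of the algebraic fact behind Barabanov's theorem [10,11]. We give a direct proof.

**Lemma 3.** *Let $U_0,U_1$ be monic real cubics all of whose convex combinations are Hurwitz. There are $b,c>0$ such that*

$$
\operatorname{Re}\Big[\frac{i\omega+b}{i\omega+c}\,\frac{U_1(i\omega)}{U_0(i\omega)}\Big]>0\qquad\text{for all }\omega\in\mathbb R .
$$

*Proof.* With $y=\omega^2$, write $U_1(i\omega)\overline{U_0(i\omega)}=R(y)+i\omega J(y)$. Here $R$ is a monic real cubic and $J$ is real of degree at most two. This product never lies in $(-\infty,0]$, since otherwise a convex combination would vanish at $i\omega$. Hence $R(0)>0$, and $J(y)\neq0$ whenever $y>0$ and $R(y)\le0$. The desired inequality is

$$
(y+bc)R(y)-(c-b)\,yJ(y)>0\qquad(y\ge0). \tag{11}
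$$

If $R>0$ on $[0,\infty)$, take $b=c$.

Otherwise, note that $R$ has a negative root, and so at most two positive roots counted with multiplicity. The set $\{y\ge0:R(y)\le0\}$ is therefore a compact interval, possibly a point, and $J$ has constant sign on it. Exchanging $U_0$ with $U_1$ and $b$ with $c$ if necessary, we may assume that this sign is negative. For small $\epsilon>0$, the cubic $\tilde R=R-\epsilon$ satisfies $\tilde R(0)>0$ and has exactly two positive roots $y_-<y_+$. It is negative between them, and $J<0$ on $[y_-,y_+]$.

For $\theta\in[0,1]$, define

$$
m_\theta=\min_{y_-<y<y_+}\frac{yJ(y)}{(1-\theta+\theta y)\tilde R(y)},\qquad \ell_\theta(y)=m_\theta(1-\theta+\theta y),\qquad Q_\theta=\ell_\theta\tilde R-yJ .
$$

The quotient is positive and tends to $+\infty$ at both endpoints, uniformly in $\theta$. So the minimum is attained at some $z_\theta\in(y_-,y_+)$, and $m_\theta$ is positive and continuous in $\theta$.

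The polynomial $Q_\theta$ is nonnegative on $[y_-,y_+]$, positive at $y_\pm$, and zero at $z_\theta$. Hence

$$
Q_\theta(y)=(y-z_\theta)^2q_\theta(y),\qquad \deg q_\theta\le2,\qquad q_\theta(y_\pm)>0 .
$$

The coefficient of $y^2$ in $q_\theta$ is $\theta m_\theta\ge0$, so $q_\theta$ is convex.

Let $\Theta_-$ be the set of $\theta$ for which $Q_\theta$ is negative somewhere in $(0,y_-)$. Define $\Theta_+$ in the same way using $(y_+,\infty)$. Both sets are open in $[0,1]$, and they are disjoint because $q_\theta$ is convex and $q_\theta(y_-)>0$. In addition:

- $0\notin\Theta_-$, because $q_0$ is affine and positive at $0$ and at $y_-$.
- $1\notin\Theta_+$, because $q_1$ is convex with $q_1(0)=0<q_1(y_-)$.

Since $[0,1]$ is connected, some $\theta$ lies in neither set. For this $\theta$ we have $Q_\theta\ge0$ on $[0,\infty)$, and so $\ell_\theta R-yJ=Q_\theta+\epsilon\ell_\theta>0$ for $y>0$.

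Finally, put $\ell(y)=\ell_\theta(y)+\epsilon'(1+y)$ with $\epsilon'>0$ small. Then $\ell R-yJ>0$ on $[y_-,y_+]$ by continuity, and on the rest of $[0,\infty)$ because $R>0$ there. Write $\ell(y)=l_0+l_1y$, where $l_0,l_1>0$. Choosing $b,c>0$ with $bc=l_0/l_1$ and $c-b=1/l_1$ gives (11). ∎

We also use Brune's angle inequality for positive real functions [22].

**Lemma 4.** *Let $F$ be a real rational function that is finite at infinity, has no pole in $\operatorname{Re}p\ge0$, and has positive real part on the imaginary axis. Then $F(p)\ne0$ and $|\arg F(p)|\le|\arg p|$ for $\operatorname{Re}p>0$.*

*Proof.* The Poisson formula gives

$$
F(p)=\frac2\pi\int_0^\infty\frac{\operatorname{Re}F(i\nu)}{p+\nu^2/p}\,\mathrm d\nu .
$$

The sector $\{z\neq0:|\arg z|\le|\arg p|\}$ is a convex cone in the open right half-plane, is invariant under inversion, and contains $p$. It therefore contains the integrand and the integral. ∎

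#### A.3 Proof of Proposition 1

If $d<3$, append decoupled equations $\dot\xi_j=-\eta_q\xi_j$, which leave $\eta_q$ unchanged. So assume $d=3$. Let $0<\rho<\frac23\eta_q$ and put $\delta=\rho/2$, so that $3\delta<\eta_q$.

All convex combinations of $U_0(p)=P_\mu(p-3\delta)$ and $U_1(p)=P_L(p-3\delta)$ are Hurwitz. By Lemma 3, there are $b,c>0$ such that

$$
F(p)=\frac{p+b}{p+c}\,\frac{U_1(p)}{U_0(p)}
$$

satisfies the hypotheses of Lemma 4.

The zero and pole of this multiplier may be too close to the origin for Lemma 2, so we move them. Set

$$
b'=\max\{b,\delta\},\qquad c'=\max\{c,\delta\},\qquad\beta=3\delta+b',\qquad\gamma=3\delta+c'.
$$

Then $\beta,\gamma\ge4\delta=2\rho$. For $s=-\rho+i\omega$ and $p=s+3\delta=\delta+i\omega$, the function in Lemma 2 is

$$
G(s)=F(p)\cdot\frac{p+b'}{p+b}\cdot\frac{p+c}{p+c'} .
$$

By conjugate symmetry, it suffices to treat $\omega\ge0$. Put $\vartheta_1=\arctan(\omega/\delta)$ and $\vartheta_2=\arctan(\omega/(2\delta))$. The arguments of the three factors lie, respectively, in

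$$
[-\vartheta_1,\vartheta_1],\qquad[-(\vartheta_1-\vartheta_2),0],\qquad[0,\vartheta_1-\vartheta_2].
$$

The first inclusion is Lemma 4. The second holds because either $b'=b$ or $0<b<b'=\delta$, and the third is analogous. Thus $|\arg G(s)|\le2\vartheta_1-\vartheta_2$.

The angle $2\vartheta_1-\vartheta_2$ lies in $[0,\pi)$ and is the argument of $(\delta+i\omega)^2(2\delta-i\omega)$. Since

$$
\operatorname{Re}\big[(\delta+i\omega)^2(2\delta-i\omega)\big]=2\delta^3>0,
$$

it is less than $\pi/2$. Hence $\operatorname{Re}G(s)>0$, and Lemma 2 gives (6) with $\eta=\rho$. The inequality $\eta_u\le\eta_q$ follows by testing quadratics. ∎

#### A.4 Proof of Theorem 1

Put $a_\lambda=a+\lambda k_d$, so that $P_\lambda(s)=s^3+a_\lambda s^2+\lambda k_ps+\lambda k_i$. By the Routh–Hurwitz criterion, $\eta(\lambda)>0$ if and only if $k_i<k_pa_\lambda$.

Under (a), the continuous function $\eta(\lambda)$ is therefore positive on $[\mu,\infty)$. As $\lambda\to\infty$, two roots of $P_\lambda$ tend to the roots of the Hurwitz quadratic $N$, and the third tends to $-\infty$. Hence $\inf_{\lambda\ge\mu}\eta(\lambda)>0$. Proposition 1 gives (c) and assertion 1. Clearly (c) implies (b).

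For $f(x)=\lambda x^2/2$, the solution starting from rest at $x(0)=1$ has Laplace transform

$$
\hat x(s)=\frac{s(s+a_\lambda)}{P_\lambda(s)} .
$$

If (a) fails, then $P_\mu$ has a nonzero root with nonnegative real part. This root is a pole of $\hat x$ for $\lambda=\mu$, so $x(t)\not\to0$. Thus (b) implies (a).

If (a) holds, then $P_\lambda(0)\ne0$ and $P_\lambda(-a_\lambda)=\lambda(k_i-k_pa_\lambda)\ne0$, so every root of $P_\lambda$ is a pole of $\hat x$. Choosing $\lambda\in[\mu,L]$ with $\eta(\lambda)=\eta_q$ proves the negative part of assertion 2.

Now let $f\in\mathcal S^2_{\mu,L}$ and $\eta<\eta'<\eta_q$. Assertion 1 gives $\xi(t)\to0$, and therefore $\dot\xi=\mathcal J\xi+o(\|\xi\|)$, where $\mathcal J$ is the Jacobian of (3) at the equilibrium. Diagonalizing $\nabla^2f(X^\star)$ shows that every eigenvalue of $\mathcal J$ is a root of some $P_\lambda$ with $\lambda\in[\mu,L]$. So $\|e^{\mathcal Jt}\|\le M_2e^{-\eta't}$ for some $M_2$. For large $t$, the remainder has norm at most $(\eta'-\eta)\|\xi\|/M_2$. Grönwall's inequality then gives $\|\xi(t)\|=O(e^{-\eta t})$. ∎

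### B. Proof of Theorem 2

We prescribe a slowly decaying curve and then construct an objective for which it solves (3). Mixtures of spirals were used for this purpose in [18,19]. Equally spaced frequencies, and an extra coordinate to start from rest, appear in [18]. The estimates needed for PIDAO are proved in full below.

#### B.1 From curves to objectives

For smooth curves $u,v:[0,\infty)\to\mathbb R^n$ that decay exponentially together with their derivatives, define

$$
\Phi(t)=-\int_t^\infty\langle u,\dot v\rangle\,\mathrm d\tau,
$$

$$
\Gamma(t,t')=\Phi(t')-\Phi(t)-\langle u(t),v(t')-v(t)\rangle=\int_t^{t'}\langle u(\tau)-u(t),\dot v(\tau)\rangle\,\mathrm d\tau .
$$

The quantity $\Gamma$ is additive over orthogonal components. The following is a version of smooth convex interpolation [23].

**Lemma 5.** *If $\Gamma(t,t')\ge0$ for all $t,t'\ge0$, there is $f\in\mathcal S^1_{\mu,L}(\mathbb R^n)$ with $X^\star=0$ such that the curve $X=(u+v)/K$ satisfies $\nabla f(X(t))=\mu X(t)+u(t)$.*

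*Proof.* The function $\Lambda(w)=\sup_{t\ge0}\{\Phi(t)+\langle u(t),w-v(t)\rangle\}$ is finite and convex. The hypothesis gives $\Lambda(v(t))=\Phi(t)$, and hence $u(t)\in\partial\Lambda(v(t))$. Letting $t\to\infty$ gives $0\in\partial\Lambda(0)$.

By Moreau's theorem [24], the envelope $\Lambda_1(y)=\min_w\{\Lambda(w)+\frac12\|y-w\|^2\}$ is convex with $1$-Lipschitz gradient, and $\nabla\Lambda_1(u+v)=u$ whenever $u\in\partial\Lambda(v)$. Take $f(x)=\frac\mu2\|x\|^2+K^{-1}\Lambda_1(Kx)$. ∎

#### B.2 Gains and frequencies

Write $k=\sqrt\kappa$, and fix $\rho$ with $\frac{2k+2}{3k+1}<\rho<r$. Then

$$
\zeta:=2(1-\rho)\frac{k+1}{k-1}\in(0,\rho).
$$

Put $e_0=(1-\zeta/\rho)/4$ and $T=\rho^{-1}\log(2/e_0)$, so that $T>1$. For a large integer $m$, set

$$
\Omega=m^{3/2},\qquad a=3,\qquad k_d=\Omega^{-1},\qquad k_p=k_i=\Omega^2/\sqrt{\mu L}.
$$

These gains satisfy (7). All limits below are as $m\to\infty$, uniformly in $\lambda\in[\mu,L]$ and $1\le j\le m$.

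On bounded sets, $P_\lambda(s)/(\lambda k_p)\to s+1$, so $P_\lambda$ has a real root tending to $-1$. The other two roots have sum tending to $-2$ and product tending to $+\infty$. They are therefore complex conjugates with real part tending to $-1$. Thus $\eta_q\to1$, and $\rho<r\eta_q$ for large $m$.

Define

$$
\omega_j=\Omega+\frac\pi T\Big(j-\frac{m+1}2\Big),\qquad s_j=-\rho+i\omega_j,\qquad c_j=-\frac{P_\mu(s_j)}{P_L(s_j)} .
$$

We have $\omega_j/\Omega\to1$ and the identity

$$
\frac{P_\lambda(s)}{s+1}=(s+1)^2+\lambda k_p-3+\frac{2+\lambda k_ds^2}{s+1}.
$$

At $s=s_j$, the last term is bounded. The real part is then $\Omega^2(\lambda/\sqrt{\mu L}-1+o(1))$, and the imaginary part is $2(1-\rho)\Omega(1+o(1))$. Taking $\lambda=\mu$ and $\lambda=L$ gives

$$
|c_j|\to\frac1k,\qquad\Omega\arg c_j\to-2(1-\rho)\Big(\frac k{k-1}+\frac1{k-1}\Big)=-\zeta .
$$

We can therefore write $c_j=\alpha_j(1-i\zeta_j/\omega_j)$, where $\alpha_j>0$ and $\zeta_j\to\zeta$. Take $m$ large enough that $0<\zeta_j\le(\zeta+\rho)/2$ and $\Omega/2\le\omega_j\le2\Omega$. Let $\bar\zeta$ be the mean of the $\zeta_j$.

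#### B.3 A mixture of spirals

Identify $\mathbb C^m$ with $\mathbb R^{2m}$, and write $\partial=\mathrm d/\mathrm dt$. Set

$$
w_j(t)=-\frac{e^{s_jt}}{P_L(s_j)\sqrt{m\alpha_j}},\qquad u=P_\mu(\partial)w,\qquad v=-P_L(\partial)w .
$$

Then $v_j=e^{s_jt}/\sqrt{m\alpha_j}$ and $u_j=c_jv_j$. Consequently,

$$
\langle u(t),v(t+\tau)\rangle=e^{-2\rho t-\rho\tau}S(\tau),\qquad S(\tau)=\frac1m\sum_j\Big(\cos\omega_j\tau-\frac{\zeta_j}{\omega_j}\sin\omega_j\tau\Big).
$$

It follows that $\Phi(t)=\sigma e^{-2\rho t}$ with $\sigma=\frac12(1+\bar\zeta/\rho)$, and

$$
\Gamma(t,t+\tau)=e^{-2\rho t-\rho\tau}\big(E(\tau)-S(\tau)\big),\qquad E(\tau)=\sigma e^{-\rho\tau}+(1-\sigma)e^{\rho\tau}.
$$

Since $1-\sigma\ge e_0$ and $E$ is convex, we have $E(\tau)\ge e_0e^{\rho\tau}$ and $E(\tau)\ge1-\bar\zeta\tau$. We claim that $S\le E$ on $\mathbb R$ for large $m$, and check four ranges of $\tau$.

*(i) $\tau\le\pi/(2\Omega)$.* Put $\theta_j=\omega_j\tau\le\pi$. Then

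$$
E-S\ge\frac1m\sum_j\Big[1-\cos\theta_j-\frac{\zeta_j}{\omega_j}(\theta_j-\sin\theta_j)\Big].
$$

Each term is nonnegative if $\theta_j\le0$. For $0\le\theta_j\le\pi$, the same holds for large $m$, because $1-\cos\theta_j\ge2\theta_j^2/\pi^2$, $\theta_j-\sin\theta_j\le\theta_j^2$ and $\zeta_j/\omega_j\to0$.

For the remaining ranges we use $S(\tau)\le|\Delta(\tau)|+2/\Omega$, where

$$
\Delta(\tau)=\frac1m\sum_j\cos\big((2j-m-1)\varphi\big)=\frac{\sin m\varphi}{m\sin\varphi},\qquad\varphi=\frac{\pi\tau}{2T}.
$$

For $0<\tau\le T$ and $m\ge2$,

$$
|\Delta(\tau)|\le\frac T{m\tau},\qquad 1-|\Delta(\tau)|\ge\frac12\min\Big\{1,\Big(\frac{m\tau}{2T}\Big)^2\Big\}. \tag{12}
$$

The first bound follows from $\sin\varphi\ge2\varphi/\pi$, and it implies the second when $m\varphi\ge\pi$. When $m\varphi\le\pi$, we have $\Delta\ge0$ and

$$
1-\Delta\ge\frac{2\varphi^2}{\pi^2}\cdot\frac{m^2-1}3\ge\frac{m^2\varphi^2}{2\pi^2},
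$$

which is again the second bound.

*(ii) $\pi/(2\Omega)\le\tau\le1/6$.* Here $2/\Omega\le2\tau$ and $E\ge1-\tau$. By (12),

$$
E-S\ge\tfrac12\min\{1,(m\tau/2T)^2\}-3\tau .
$$

This is nonnegative for large $m$, since $m^2\tau\ge\pi m^2/(2\Omega)\to\infty$.

*(iii) $1/6\le\tau\le T$.* For large $m$, we have $S\le6T/m+2/\Omega\le e_0\le E$.

*(iv) $\tau\ge T$.* We have $S\le1+2/\Omega\le2\le E$.

This proves the claim, so $\Gamma\ge0$ for the spirals. Fix such an $m$ from now on.

#### B.4 Starting from rest

Let $\lambda=(\mu+L)/2$. Let $x_0(t)$ be the scalar solution of (3) for $f(x)=\lambda x^2/2$ that starts from rest at $x_0(0)=1$. It decays exponentially.

We first show that $|x_0(t)|<1$ for $t>0$. Put

$$
z=\int_0^tx_0,\qquad b_0=\frac{\lambda k_i}{a_\lambda},\qquad b_1=\lambda k_p-b_0>0,\qquad q=\dot x_0+b_0z .
$$

Then $\dot q=-a_\lambda q-b_1x_0$, and

$$
\frac{\mathrm d}{\mathrm dt}\big(q^2+b_1x_0^2+b_0b_1z^2\big)=-2a_\lambda q^2 .
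$$

The bracket equals $b_1$ at $t=0$, and $\dot q(0)\neq0$. It is therefore less than $b_1$ for all $t>0$, which gives $|x_0(t)|<1$.

We also have $\dot x_0(0)=0$, $\ddot x_0(0)<0$ and $x_0(t)\to0$. So there is $t_1>0$ such that $\dot x_0<0$ on $(0,3t_1]$ and $x_0(t)\le x_0(3t_1)$ for all $t\ge3t_1$. Consequently, for some $\epsilon_0>0$,

$$
x_0(t)-x_0(t')\ge\epsilon_0\min\{1,t'-t\}\qquad\text{if }0\le t<t',\ \ t<2t_1,\ \ t'>t_1. \tag{13}
$$

Indeed, if $t'\ge3t_1$, the difference is at least $x_0(2t_1)-x_0(3t_1)$. Otherwise the second half of $[t,t']$ lies in $[t_1/2,3t_1]$, where $-\dot x_0$ has a positive lower bound.

Choose a smooth function $\chi$ that equals $0$ on $[0,t_1]$ and $1$ on $[2t_1,\infty)$. Put

$$
\tilde w=\chi w,\qquad\tilde u=P_\mu(\partial)\tilde w,\qquad\tilde v=-P_L(\partial)\tilde w .
$$

The corresponding quantity $\tilde\Gamma$ vanishes when $t,t'\le t_1$. By Section B.3, it is nonnegative when $t,t'\ge2t_1$. For all $t,t'$, its integral formula gives $|\tilde\Gamma(t,t')|\le M_3\min\{1,|t-t'|^2\}$ for some $M_3$.

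Now add one real coordinate of amplitude $H$, and consider the curves $(\tilde u,\frac12HKx_0)$ and $(\tilde v,\frac12HKx_0)$ in $\mathbb R^{2m+1}$. For them,

$$
\Gamma(t,t')=\tilde\Gamma(t,t')+\frac{H^2K^2}8\big(x_0(t)-x_0(t')\big)^2 .
$$

By (13), this is nonnegative for all $t,t'$ once $H$ is large. Lemma 5 gives $f\in\mathcal S^1_{\mu,L}(\mathbb R^{2m+1})$ with $X^\star=0$ and, by (5),

$$
X=\big(-N(\partial)\tilde w,\ Hx_0\big),\qquad\nabla f(X)=\big(D(\partial)\tilde w,\ \lambda Hx_0\big).
$$

The last coordinate solves (1) from rest by definition. In the first $2m$ coordinates, the integral of the gradient is $(\partial^2+a\partial)\tilde w$. The left-hand side of (1) is then

$$
-(\partial^2+a\partial)N(\partial)\tilde w+N(\partial)(\partial^2+a\partial)\tilde w=0,
$$

and all initial data in these coordinates vanish. So $X$ is a solution starting from rest.

For $t\ge2t_1$, its $j$-th complex coordinate is $(1+c_j)v_j(t)/K$, and $\operatorname{Re}c_j>0$. Hence $\|X(t)\|$ is at least a positive multiple of $e^{-\rho t}$. Since $\rho<r\eta_q$, the first assertion of Theorem 2 follows.

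Finally, convolve $f$ with a smooth probability density supported in the ball of radius $\epsilon$. The result is a $C^\infty$ member of $\mathcal S^1_{\mu,L}$ whose gradient differs from $\nabla f$ by at most $L\epsilon$. As $\epsilon\to0$, its minimizer tends to $X^\star$, and its solution from rest at $X(0)$ tends to $X$ on bounded time intervals. A uniform bound over $C^\infty$ objectives would thus hold for $f$ as well, which is impossible. Letting $\kappa\to\infty$ and using Proposition 1 gives the last assertion. ∎

### C. Proof of Theorem 3

**Upper bound.** We may assume $\eta_q>0$. Put

$$
\hat a=\frac a{\eta_q},\qquad\hat k_d=\frac{\mu k_d}{\eta_q},\qquad\hat k_p=\frac{\mu k_p}{\eta_q^2},\qquad\hat k_i=\frac{\mu k_i}{\eta_q^3},\qquad q=1-\frac1\kappa .
$$

For $1\le\lambda\le\kappa$, the monic cubic

$$
W_\lambda(p)=\eta_q^{-3}P_{\mu\lambda}\big(\eta_q(p-1)\big)
$$

has all its roots in $\operatorname{Re}p\le0$. Its coefficients are therefore nonnegative. Write $W_1(p)=p^3+c_2p^2+c_1p+c_0$. The closure of the Routh–Hurwitz condition gives $c_0\le c_1c_2$.

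By (5),

$$
W_\kappa(p)=\kappa W_1(p)-(\kappa-1)\big[p^3+(\hat a-3)p^2+(3-2\hat a)p+\hat a-1\big].
$$

Nonnegativity of its last two coefficients gives

$$
c_1\ge q(3-2\hat a),\qquad c_0\ge q(\hat a-1), \tag{14}
$$

and hence $c_1+2c_0\ge q$. On the other hand,

$$
\hat k_p=W_1'(1)=3+c_1+2c_2 .
$$

If $c_1\ge1$, then $\hat k_p\ge4>3+q$. If $c_1<1$, then $c_0\le c_1c_2\le c_2$, and so $\hat k_p\ge3+q$. In both cases $\mu k_p/\eta_q^2\ge4-1/\kappa$, which is $\eta_q\le\eta^\star$.

**Equality.** Equality forces $c_1<1$, $c_2=c_0$ and $c_1+2c_0=q$. Then $c_0\le c_1c_0$ gives $c_0=c_2=0$ and $c_1=q$. By (14), $\hat a=1$. Comparing coefficients in $W_1(p)=p^3+qp$ gives $\hat k_d=2$ and $\hat k_i=1+q$, which is (9).

Conversely, for the gains (9) and $p=1+s/\eta^\star$,

$$
(\eta^\star)^{-3}P_{\mu\lambda}(s)=p\Big(p^2+2(\lambda-1)p+1-\frac\lambda\kappa\Big).
$$

For $1\le\lambda\le\kappa$, the quadratic factor has nonnegative coefficients, so its roots lie in $\operatorname{Re}p\le0$. Hence $\eta_q=\eta^\star$.

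**Uniform exponent.** Let $\kappa\ge3/2$ and $0<\delta<1$. For the gains (9), take

$$
\rho=(1-\delta)\eta^\star,\qquad\beta=(1+1/\delta)\eta^\star,\qquad\gamma=(2\kappa-1)\eta^\star .
$$

Then $\beta,\gamma\ge2\eta^\star>2\rho$, and the function in Lemma 2 is

$$
G(s)=\frac{p+1/\delta}{p+2\kappa-2}\cdot\frac{p(p+2\kappa-2)}{p^2+q}=\frac{p(p+1/\delta)}{p^2+q}.
$$

On the line $\operatorname{Re}s=-\rho$, we have $p=\delta+i\omega$ and

$$
|p^2+q|^2\operatorname{Re}G(s)=|p|^4+q(\delta^2-\omega^2)+|p|^2+q>0,
$$

because $q<1$. Lemma 2 gives $\eta_u\ge(1-\delta)\eta^\star$. Let $\delta\to0$. ∎

### D. Proof of Corollary 1

Write (3) as $\dot\xi=V(\xi)$, where $V(0)=0$ and the Lipschitz constant of $V$ depends only on the gains and $L$. Let $\varphi_t$ be its flow, and let $S_h$ be one step of either scheme.

The update formulas and the Lipschitz continuity of $\nabla f$ show that, for $h\le1$, both $S_h(\xi)$ and $\varphi_h(\xi)$ differ from $\xi+hV(\xi)$ by $O(h^2\|\xi\|)$. So there is $M_4$, depending only on the gains and $L$, such that $\varphi_h$ is $e^{M_4h}$-Lipschitz and

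$$
\|S_h(\xi)-\varphi_h(\xi)\|\le M_4h^2\|\xi\|,\qquad\|S_h(\xi)\|\le e^{M_4h}\|\xi\| .
$$

Summing the local errors gives, for every $T>0$,

$$
\|S_h^k(\xi)-\varphi_{kh}(\xi)\|\le M_Th\|\xi\|\quad\text{if }kh\le T+1,\qquad M_T=M_4(T+1)e^{M_4(T+1)} .
$$

Choose $\eta'\in(\eta,\eta_u)$, and let $M$ be its constant in (6). Take $T>0$ with $Me^{-\eta'T}\le\frac12e^{-\eta(T+1)}$. Then take $h_0\le1$ with $M_Th_0\le\frac12e^{-\eta(T+1)}$. For $h\le h_0$ and $k=\lceil T/h\rceil$,

$$
\|S_h^k(\xi)\|\le e^{-\eta(T+1)}\|\xi\|\le e^{-\eta kh}\|\xi\| .
$$

Iterating over blocks of $k$ steps proves the claim with $M'=e^{(M_4+\eta)(T+1)}$. ∎
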